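# Approximating Distributions by k-Histograms with the Optimal Number of Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given samples from an arbitrary distribution $p$ over $[n]$, we seek a histogram whose squared $\ell_2$ distance from $p$ exceeds that of the best $k$-histogram by at most $\epsilon$. Indyk, Levi and Rubinfeld find one with $O(k\ln(1/\epsilon))$ pieces from $\tilde O((k/\epsilon)^2\ln n)$ samples. Later algorithms use $O(1/\epsilon)$ samples but multiply the optimal error by a constant. We determine the sample complexity of the original problem up to a universal constant, as a function of $k$, $\epsilon$, the failure probability, the number of output pieces, and a bound on $\|p\|_2$. The optimum is attained in time nearly linear in the sample size.

In particular, $k+2$ pieces bring the sample complexity down to $O(k/\epsilon)$, whereas $k+1$ pieces require $\Omega(1/(k\epsilon^2))$ samples. For excess error $\gamma\|p\|_2^2$, where the earlier bounds are at least linear in $n$, the complexity is $\Theta(\sqrt{kn}/\gamma^2)$ with $k$ pieces and $\Theta(\sqrt{kn}/\gamma)$ with $2k$ pieces.

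## 1. INTRODUCTION

A histogram summarizes a large data set by a few intervals and one number per interval. When the data are too large to scan, the summary must be built from random records, that is, from independent samples of the distribution $p$ of an attribute. Three quantities then compete: the size of the sample, the size of the summary, and its accuracy.

The usual measure of accuracy is squared error, whose minimizers are called *v-optimal histograms*. Let $\mathrm{OPT}_k(p)$ be the least value of $\|p-f\|_2^2$ over histograms $f$ with $k$ pieces. Indyk, Levi and Rubinfeld [ILR12, Theorems 1 and 2] showed that $\tilde O((k/\epsilon)^2\ln n)$ samples suffice to find a histogram $H$ with $O(k\ln(1/\epsilon))$ pieces and

$$\|p-H\|_2^2\le \mathrm{OPT}_k(p)+\epsilon. \tag{1}$$

Two features of this guarantee call for a closer look. First, the output has more than $k$ pieces, and one would like to know how many samples each extra piece saves. Second, (1) is informative only when $\epsilon<\|p\|_2^2$, since otherwise the zero function satisfies it. For well-spread data this forces $\epsilon=O(1/n)$, and then even a sample of size $1/\epsilon$ is not sub-linear.

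This paper gives matching upper and lower bounds for (1) that account for both features.

### 1.1 Histogram taxonomy

Two representations are considered in [ILR12].

1. In a *tiling* histogram the intervals partition $[n]$.
2. In a *priority* histogram they may overlap, and each point takes the value of the highest-ranked interval containing it.

All histograms below are tilings, so our outputs are also priority histograms of the same size. We compare with the best $k$ pieces and allow $k+j$ pieces in the output, for any prescribed $j\ge0$.

### 1.2 Results

The input consists of integers $k\ge1$ and $j\ge0$, a bound $\beta\le1$ on $\|p\|_2$, an accuracy $0<\epsilon\le\beta^2$, and a failure probability $0<\delta\le1/3$. The choice $\beta=1$ places no restriction on $p$. Define

$$L=\ln\frac1\delta,\qquad \mu=\min\{1,\beta\sqrt k\},\qquad T=\Big\lfloor \frac j2\Big\rfloor+\frac{\epsilon k^2}{\mu^2},$$

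$$m^*=\frac1\epsilon\left(\mu+\beta L+\frac{\mu(k+L)}{T}\right).$$

Section 3 shows that $O(m^*)$ samples suffice to find a $(k+j)$-histogram satisfying (1) with probability $1-\delta$. Section 3.1 does so in time $O(m^*\log^2m^*)$. Neither bound depends on $n$.

Section 4 shows that $\Omega(m^*)$ samples are necessary whenever $k\ge3$, $\epsilon$ is at most a small constant times $\beta^2$, and $n$ exceeds an explicit threshold.

The table lists the resulting complexities for constant $\delta$ and unrestricted $p$. In the last column $\|p\|_2$ need not be known, and the lower bounds assume that $k/n$ and $\gamma$ are at most a small constant.

| Output pieces | Excess error $\epsilon$ | Excess error $\gamma\lVert p\rVert_2^2$ |
|---|---|---|
| $k$ | $\Theta\big(\frac1\epsilon+\frac1{k\epsilon^2}\big)$ | $\Theta\big(\frac{\sqrt{kn}}{\gamma^2}\big)$ |
| $k+j$, with $2\le j\le k$ | $\Theta\big(\frac1\epsilon+\min\{\frac k{j\epsilon},\frac1{k\epsilon^2}\}\big)$ | $\Theta\big(\frac{\sqrt{kn}}{\gamma}\min\{\frac kj,\frac1\gamma\}\big)$ |
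| $2k$ or more | $\Theta\big(\frac1\epsilon\big)$ | $\Theta\big(\frac{\sqrt{kn}}{\gamma}\big)$ |

### 1.3 Related Work

Dynamic programs for v-optimal histograms of explicitly given data appear in [JPK+98, GKS06]. For the sampling problem, the closest work after [ILR12] is by Acharya et al. [ADH+15]. In our normalization they use $O(1/\epsilon)$ samples and linear time, and return $O(k)$ pieces with error $O(\mathrm{OPT}_k)+\epsilon$. They also prove that $\Omega(1/\epsilon)$ samples are needed. Diakonikolas, Li and Schmidt [DLS18] obtain error $2\,\mathrm{OPT}_k+\epsilon$ in any fixed dimension, with $O(1/\epsilon)$ samples and $k\,\mathrm{polylog}(1/\epsilon)$ pieces. These guarantees do not give (1), and they do not improve when $\|p\|_2$ is small. Wavelet thresholding adapts to local variances [RRT11], at the price of a logarithmic factor and a constant in front of the approximation error. The testing problems of [ILR12] are not treated here; see [CDKL22].

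Two special cases of our upper bound, both with $\beta=1$ and constant $\delta$, follow from standard arguments. For $j=0$, the triangle inequality and $\mathrm{OPT}_k=O(1/k)$ give $O(1/\epsilon+1/(k\epsilon^2))$. For $j\ge k-1$, Audibert's star estimator, which combines two members of a class, gives $O(1/\epsilon)$ [Aud07, LRS15]. The contributions here are the full trade-off in $j$, the dependence on $\beta$ and $\delta$, and the matching lower bound.

Several ideas in the proofs have earlier sources. Non-convexity is a known cause of slow rates for squared loss [LBW98], and we absorb sampling noise into a negative quadratic term as in [Aud07, LRS15]. That a relaxed sparsity budget can substitute for convexity is familiar from iterative thresholding [JTK14, LB20]. The fast implementation uses Lagrangian relaxation followed by splicing two solutions, in the spirit of [AST94], and a rounding step from [ILR12, Lemma 2]. The lower bound uses Assouad's method and the two-point method [Tsy09].

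## 2. PRELIMINARIES

We write $\|\cdot\|$ for the $\ell_2$ norm and $f(I)=\sum_{x\in I}f_x$. A *breakpoint* of $f\in\mathbb R^n$ is an index $x<n$ with $f_x\ne f_{x+1}$. An index $x$ lies *inside* an interval if the interval contains both $x$ and $x+1$. Let $\mathrm{br}(f)$ be the number of breakpoints of $f$, and put

$$\mathcal H_a=\{f:\mathrm{br}(f)\le a-1\},\qquad \mathrm{OPT}_a(q)=\min_{f\in\mathcal H_a}\|q-f\|^2 .$$

A minimizer equals the average of $q$ on each of its pieces. Define

$$\|g\|_{(t)}=\max_{\mathcal I}\Big(\sum_{I\in\mathcal I}\frac{g(I)^2}{|I|}\Big)^{1/2},$$

where $\mathcal I$ ranges over families of at most $t$ disjoint intervals. The quantity being maximized is the length of the projection of $g$ onto the span of the indicators of these intervals. Hence $\|\cdot\|_{(t)}$ is a norm, and

$$\|g\|_\infty\le\|g\|_{(t)}\le\|g\|,\qquad \langle g,f\rangle\le\|g\|_{(t)}\|f\|\quad\text{for } f\in\mathcal H_t. \tag{2}$$

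Let $T_0=\min\{T,k\}$. From $\beta\le\mu\le\beta\sqrt k$ and $\epsilon\le\beta^2$ we get

$$\frac{\mu(k+L)}{T_0}\le\epsilon m^*,\qquad m^*\ge\max\Big\{\frac{\mu}{\beta^2},\ \frac L\beta,\ \frac1{\sqrt\epsilon}\Big\}. \tag{3}$$

Throughout, $\|p\|\le\beta$, $\hat p$ is the empirical distribution of $m$ samples, and $e=\hat p-p$. All implicit constants are universal.

**LEMMA 1.** *If $m\ge m^*$, then $\mathrm E\|e\|_{(4k)}=O(\sqrt{\mu/m})$.*

PROOF. If $\mu=1$, use $\mathrm E\|e\|^2\le1/m$. Suppose then that $\mu=\beta\sqrt k$. For an interval $D$ put $Y_D=(|e(D)|-1/m)_+$. We claim that

$$\mathrm E\,Y_D^4\le 5p(D)^2/m^2. \tag{4}$$

Let $X=m\hat p(D)$, a binomial variable with mean $\lambda=mp(D)$. If $\lambda\ge1$, then $\mathrm E(X-\lambda)^4\le\lambda+3\lambda^2\le4\lambda^2$. If $\lambda<1$, then $mY_D\le(X-1)_+$. In terms of falling factorials,

$$(X-1)_+^4\le X(X-1)^3=(X)_4+3(X)_3+(X)_2,$$

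and the right side has mean at most $\lambda^4+3\lambda^3+\lambda^2\le5\lambda^2$. This proves (4).

Let $W_\ell=(\sum_DY_D^4)^{1/4}$, summed over the dyadic intervals of length $2^\ell$. Cauchy–Schwarz gives $\sum_Dp(D)^2\le2^\ell\beta^2$. By (4) and Jensen's inequality, $\mathrm EW_\ell=O(2^{\ell/4}\sqrt{\beta/m})$.

Take any family of at most $4k$ disjoint intervals. Each member $I$ is a disjoint union of dyadic intervals, at most two of each length $2^\ell\le|I|$. Let $\mathcal D_\ell$ collect those of length $2^\ell$, so that $|\mathcal D_\ell|\le8k$. The triangle inequality over $\ell$ and Cauchy–Schwarz give

$$\Big(\sum_I\frac{e(I)^2}{|I|}\Big)^{1/2}\le\sum_{\ell\ge0}2^{-\ell/2}\Big(2\sum_{D\in\mathcal D_\ell}e(D)^2\Big)^{1/2}\le\sqrt2\sum_{\ell\ge0}2^{-\ell/2}\Big(\frac{\sqrt{8k}}m+(8k)^{1/4}W_\ell\Big).$$

The last expression does not depend on the family, and its mean is $O(\sqrt k/m+\sqrt{\mu/m})$. Finally, (3) gives $m\ge\sqrt k/\beta$, so $k/m^2\le\mu/m$. □

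We use the following form of Talagrand's inequality.

**FACT 1** ([Bou02]). *Let $X_1,\dots,X_m$ be i.i.d. Let $\mathcal F$ be a countable class of functions with mean zero, variance at most $\sigma^2$ and absolute value at most $1$. For $Z=\sup_{f\in\mathcal F}\sum_if(X_i)$ and $x>0$,*

$$\Pr\Big[Z>\mathrm EZ+\sqrt{2x(m\sigma^2+2\,\mathrm EZ)}+x/3\Big]\le\exp(-x).$$

Sampling noise enters our analysis only through

$$Z_t=\sup\{\langle e,g\rangle:\ g\in\mathcal H_{4k},\ \|g\|_{(t)}\le1\}.$$

**LEMMA 2.** *Let $m\ge m^*$ and $1\le t\le4k$. With probability at least $1-\delta$,*

$$Z_t^2=O\left(\frac1m\Big(\beta L+\frac{\mu(k+L)}t\Big)\right).$$

PROOF. Take $g$ as in the definition of $Z_t$, and put $w_I=g(I)^2/|I|$ for each piece $I$ of $g$. The $t$ largest $w_I$ sum to at most $1$, so each of the others is at most $1/t$. Thus $\|g\|^2\le4k/t$. By (2) and Lemma 1, $\mathrm EZ_t=O(\sqrt{k\mu/(tm)})$.

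Each average $p(I)/|I|$ is at most $\max_{x\in I}p_x\le\beta$. These maxima sum to at most $\min\{1,\beta\sqrt{4k}\}\le2\mu$. Therefore

$$\sum_xp_xg_x^2=\sum_I\frac{p(I)}{|I|}\,w_I\le\beta+\frac{2\mu}t .$$

Also $\|g\|_\infty\le1$. Apply Fact 1 to the functions $(g-\langle p,g\rangle)/2$, with $g$ in a countable dense subset. With probability at least $1-\delta$,

$$Z_t\le2\,\mathrm EZ_t+\sqrt{\frac{2L(\beta+2\mu/t)}m}+\frac{3L}m .$$

Square this, and note that $L^2/m^2\le\beta L/m$ by (3). □

## 3. NEAR-OPTIMAL TILING $(k+j)$-HISTOGRAM

The estimator is least squares on the sample, with a slightly larger budget of pieces. The extra pieces help for the following reason. If the output is far from the best $k$-histogram, then changing the latter on a few intervals markedly improves its fit to the sample. The output fits at least as well as this modification, and the resulting margin pays for the sampling noise.

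**THEOREM 1.** *For a sufficiently large universal constant $C$, Algorithm 1 returns a $(k+j)$-histogram that satisfies (1) with probability at least $1-\delta$. Its sample complexity is $O(m^*)$.*

**Algorithm 1:** Least squares with spare pieces

1. Draw $m=\lceil Cm^*\rceil$ samples and form $\hat p$.
2. Set $s=\min\{\lfloor j/2\rfloor,k\}$ and $K=k+2s$.
3. Return a minimizer of $\|\hat p-H\|^2$ over $H\in\mathcal H_K$.

The proof rests on two deterministic lemmas, which are proved after it. Put $\kappa=16\mu^2/k^2$.

**LEMMA 3.** *Let $q\in\mathbb R^n$, $f\in\mathcal H_a$ and $t\ge1$.*

*(a) $\|q-f\|_{(t)}^2\le\|q-f\|^2-\mathrm{OPT}_{a+2t}(q)$.*

*(b) For every integer $r\ge t$,*

$$\|q-f\|^2-\mathrm{OPT}_{a+r}(q)\le\frac{r+1}t\Big(\|q-f\|^2-\mathrm{OPT}_{a+2t}(q)\Big).$$

*(c) $\mathrm{OPT}_a(p)-\mathrm{OPT}_{a+1}(p)\le\min\{4/a^2,\,2\beta^2/a\}$. This is at most $\kappa$ when $a\ge k/2$.*

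The next lemma allows some optimization error and three further pieces, for use in Section 3.1.

**LEMMA 4.** *Let $\eta\ge0$.*

*(a) Let $a\le k$ and $t\ge1$. If $H\in\mathcal H_{a+2t+3}\cap\mathcal H_{3k}$ and $\|\hat p-H\|^2\le\mathrm{OPT}_{a+2t}(\hat p)+\eta$, then*

$$\|p-H\|^2\le\mathrm{OPT}_a(p)+2\eta+16Z_t^2 .$$

*(b) If $H\in\mathcal H_k$ and $\|\hat p-H\|^2\le\mathrm{OPT}_k(\hat p)+\eta$, then*

$$\|p-H\|^2\le\mathrm{OPT}_k(p)+2\eta+16Z_1^2+12Z_1\sqrt\kappa .$$

**Proof of Theorem 1:** We show that (1) holds even if Step 3 is solved only to within $\eta=\epsilon/4$. Put

$$u=\min\{\lfloor k/4\rfloor,\lfloor\epsilon/(8\kappa)\rfloor\},\qquad a=k-2u,\qquad t=s+u .$$

Then $a\ge k/2$, $t\le4k$, and $K=a+2t\le\min\{3k,k+j\}$. Lemma 3(c) gives

$$\mathrm{OPT}_a(p)\le\mathrm{OPT}_k(p)+2u\kappa\le\mathrm{OPT}_k(p)+\epsilon/4. \tag{5}$$

Since $\epsilon/(8\kappa)=\epsilon k^2/(128\mu^2)$, we also have

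$$t+1\ge\min\{\lfloor j/2\rfloor,k\}+\tfrac1{128}\min\{k,\epsilon k^2/\mu^2\}\ge T_0/128. \tag{6}$$

Suppose $t\ge1$. Then $t=\Omega(T_0)$, so Lemma 2 and (3) give $Z_t^2=O(\epsilon/C)$ with probability at least $1-\delta$. By Lemma 4(a) and (5), the excess error is at most $3\epsilon/4+O(\epsilon/C)\le\epsilon$.

Suppose $t=0$. Then $K=k$ and $T_0\le128$. Also $\lfloor j/2\rfloor=0$, so $\kappa T_0\le\kappa T=16\epsilon$. As $\beta\le\mu$, Lemma 2 and (3) give $Z_1^2=O(T_0\epsilon/C)$ with probability at least $1-\delta$. Hence $Z_1^2=O(\epsilon/C)$ and $Z_1\sqrt\kappa=O(\epsilon/\sqrt C)$. Lemma 4(b) now gives (1). □

**Proof of Lemma 3:** (a) Take intervals attaining $\|q-f\|_{(t)}$, and on each of them add the average of $q-f$ to $f$. This creates at most $2t$ breakpoints and lowers the squared error by $\|q-f\|_{(t)}^2$.

(b) If $a>n$, both optima vanish and the claim is immediate. Otherwise let $A\subseteq[n-1]$ have exactly $a-1$ elements and contain the breakpoints of $f$. Let $h$ attain $\mathrm{OPT}_{a+r}(q)$, and let $B$ be its set of breakpoints. The walk

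$$\phi(x)=|B\cap[1,x]|-|A\cap[1,x]|,\qquad 0\le x\le n-1,$$

starts at $0$, has steps in $\{-1,0,1\}$, and ends at a value at most $r$. For each $i\in\{1,\dots,r\}$ that the walk reaches, let $x_i$ be the first $x$ with $\phi(x)=i$, and cut $[n]$ between $x_i$ and $x_i+1$. Put $x_0=0$. This gives at most $r+1$ segments.

Inside each segment, $B$ has no more elements than $A$. For the segment ending at $x_i$, this holds because $\phi(x_i-1)=i-1=\phi(x_{i-1})$. For the final segment, it holds because $\phi(n-1)$ is at most the highest level in $\{0,\dots,r\}$ that is reached.

Replacing $f$ by $h$ on any $t$ segments therefore gives a member of $\mathcal H_{a+2t}$. The reductions in squared error on the individual segments sum to $\|q-f\|^2-\mathrm{OPT}_{a+r}(q)$. Pad this list with zeros to length $r+1$. Its $t$ largest entries sum to at least a $t/(r+1)$ fraction of the total, which proves (b).

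(c) We may assume $a<n$. Take an optimal partition into exactly $a+1$ intervals, and form $\lfloor(a+1)/2\rfloor\ge a/2$ disjoint pairs of adjacent intervals. Merging a pair $I,J$ raises the error by at most $p(I)^2/|I|+p(J)^2/|J|$. These quantities sum to at most $\beta^2$, so one of them is at most $2\beta^2/a$. Moreover, some pair has mass at most $2/a$, and for that pair the quantity is at most $4/a^2$. □

**Proof of Lemma 4:** For any $f$,

$$\|p-H\|^2-\|p-f\|^2=\|\hat p-H\|^2-\|\hat p-f\|^2+2\langle e,H-f\rangle. \tag{7}$$

(a) Let $f$ attain $\mathrm{OPT}_a(p)$, and put $\Delta=\|\hat p-f\|^2-\mathrm{OPT}_{a+2t}(\hat p)\ge0$. By hypothesis,

$$\|\hat p-H\|^2\le\|\hat p-f\|^2-\Delta+\eta .$$

Lemma 3(a) gives $\|\hat p-f\|_{(t)}^2\le\Delta$. Lemma 3(b) with $r=4t+3$ gives $\|\hat p-f\|^2-\mathrm{OPT}_{a+4t+3}(\hat p)\le8\Delta$. Applying Lemma 3(a) to $H$, we obtain

$$\|\hat p-H\|_{(t)}^2\le\|\hat p-H\|^2-\mathrm{OPT}_{a+4t+3}(\hat p)\le7\Delta+\eta .$$

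Hence $\|H-f\|_{(t)}\le4\sqrt{\Delta+\eta}$. Since $H-f\in\mathcal H_{4k}$, the right side of (7) is at most

$$2\eta-(\Delta+\eta)+8Z_t\sqrt{\Delta+\eta}\le2\eta+16Z_t^2 .$$

(b) Let $f$ attain $\mathrm{OPT}_k(p)$, and let $X\ge0$ be the left side of (7). Parts (a) and (c) of Lemma 3 give $\|p-f\|_{(1)}^2\le2\kappa$ and $\|p-H\|_{(1)}^2\le X+2\kappa$. By (7),

$$X\le\eta+4Z_1\sqrt{X+2\kappa}\le\eta+X/2+8Z_1^2+6Z_1\sqrt\kappa .$$

Rearranging gives the claim. □

### 3.1 Improving the Running Time

Solving Step 3 by the standard dynamic program takes time at least quadratic in the number of candidate breakpoints. We instead restrict both the breakpoints and the values, which leaves a nearly linear number of states. Arithmetic operations, comparisons and square roots have unit cost.

Suppose $[n]$ is partitioned into intervals, called *cells*, each with a list of allowed values. A function is *admissible* if on each cell it is constant and takes an allowed value.

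**LEMMA 5.** *Let $k\le10/\epsilon$, $m\ge m^*$ and $\xi=\epsilon/72$. In time $O(m\log m)$ one can compute cells, their empirical masses, and lists with the following properties.*

*(a) Each list is a nonempty prefix of one increasing sequence in $[0,1]$ that starts at $0$. The total length of the lists is $S=O((\mu/\epsilon)\log(2/\epsilon))$.*

*(b) Let $K'\le3k$. If $\mathrm{OPT}_{K'}(\hat p)$ is attained by some $h$ with $\|h\|\le2\beta$, then some admissible $f\in\mathcal H_{K'}$ has $\|\hat p-f\|^2\le\mathrm{OPT}_{K'}(\hat p)+17\xi$.*

**THEOREM 2.** *There is an algorithm that draws $O(m^*)$ samples, runs in time $O(m^*\log^2m^*)$, and returns a $(k+j)$-histogram that satisfies (1) with probability at least $1-\delta$.*

PROOF. If $k>10/\epsilon$, replace $(k,j,\epsilon)$ by $(k_0,0,\epsilon/2)$, where $k_0=\lfloor10/\epsilon\rfloor$. This suffices because Lemma 3(c) gives $\mathrm{OPT}_{k_0}(p)\le4/(k_0-1)\le\epsilon/2$. Both instances have $\mu=1$, and the new one has $T\ge k_0$, so $m^*$ grows by at most a constant factor. We may thus assume $k\le10/\epsilon$.

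Keep $m,K,a,t$ from the proof of Theorem 1, and apply Lemma 5. By (3), $\log(2/\epsilon)=O(\log m)$.

The norm condition in Lemma 5(b) holds whenever $Z_{t'}^2\le\epsilon$ for some $t'\ge1$. Indeed, $h=\Pi\hat p$, where $\Pi$ averages over the pieces of $h$, and so $\|h\|\le\|p\|+\|\Pi e\|\le\beta+Z_{t'}\le2\beta$. The condition therefore holds on the event from Lemma 2 that is used in each case below.

Let the cells be $C_1,\dots,C_N$ from left to right. For $\lambda\ge0$, an admissible minimizer $h_\lambda$ of

$$\Phi_\lambda(f)=\|\hat p-f\|^2+\lambda\,\mathrm{br}(f)$$

can be found in time $O(S)$ from the recurrence

$$A(i,v)=|C_i|v^2-2v\hat p(C_i)+\min\Big\{A(i-1,v),\ \lambda+\min_{v'}A(i-1,v')\Big\}.$$

Here $A(0,\cdot)=0$, and disallowed states have value $\infty$. If we count breakpoints in an extra index instead of penalizing them, we find the best admissible member of $\mathcal H_K$ in time $O(KS)$.

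*Case $t\le3$.* Return the best admissible member of $\mathcal H_K$. It solves Step 3 to within $17\xi\le\epsilon/4$, so the proof of Theorem 1 applies. By (6), $T_0\le512$, and then (3) gives $k\mu/\epsilon=O(m^*)$. The time is $O(m\log m)$.

*Case $t\ge4$.* Put $t'=t-2$, $K'=a+2t'=K-4$ and $b=K'-1$. We find an $H$ with at most $b+3$ breakpoints such that

$$\|\hat p-H\|^2\le\|\hat p-f\|^2+\xi\quad\text{for every admissible } f\in\mathcal H_{K'}. \tag{8}$$

If $\mathrm{br}(h_0)\le b+3$, take $H=h_0$. Otherwise note that $\mathrm{br}(h_2)=0$, since $\Phi_2(0)\le1$. Bisection on $[0,2]$ finds, in $O(\log(N/\xi))$ steps, values $\lambda'<\lambda\le\lambda'+\xi/N$ with

$$\mathrm{br}(h_{\lambda'})>b+3\ge\mathrm{br}(h_\lambda).$$

Then $\Phi_\lambda(h_{\lambda'})\le\Phi_{\lambda'}(h_{\lambda'})+\xi\le\Phi_\lambda(h_\lambda)+\xi$.

Let $F_i$ agree with $h_{\lambda'}$ on the first $i$ cells and with $h_\lambda$ on the rest. Consecutive values of $\mathrm{br}(F_i)$ differ by at most two. A scan therefore finds $H=F_i$ with $\mathrm{br}(H)\in\{b+2,b+3\}$.

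Let $H'$ be the opposite splice at the same place. Together, $H$ and $H'$ have the same total squared error as $h_\lambda$ and $h_{\lambda'}$, and at most two more breakpoints. Since $\Phi_\lambda(H')\ge\Phi_\lambda(h_\lambda)$, every admissible $f\in\mathcal H_{K'}$ satisfies

$$\|\hat p-H\|^2+\lambda(b+2)\le\Phi_\lambda(H)\le\Phi_\lambda(h_\lambda)+\xi+2\lambda\le\|\hat p-f\|^2+\lambda(b+2)+\xi .$$

This proves (8), and the total time is $O(m\log^2m)$.

By Lemma 5(b), $\|\hat p-H\|^2\le\mathrm{OPT}_{a+2t'}(\hat p)+\epsilon/4$. Also, $H$ has at most $a+2t'+3\le K$ pieces. Since $t'\ge t/2=\Omega(T_0)$, Lemma 2 gives $Z_{t'}^2=O(\epsilon/C)$ with probability at least $1-\delta$. Lemma 4(a) and (5) give (1). □

**Proof of Lemma 5:** Put $\rho=\sqrt{\xi/k}$. Then $\rho\ge\xi$ and $1/\rho\le\mu/\xi=O(m)$. Sort the samples.

*Points of high density.* For $v>0$, let $R^+(v)$ be the set of right endpoints of intervals on which $\hat p$ has average at least $v/2$. Equivalently, $R^+(v)=\{x\in[n]:w_x\ge0\}$, where

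$$w_0=0,\qquad w_x=(w_{x-1})_++\hat p_x-v/2 .$$

The quantity $(w_{x-1})_++\hat p_x-(w_x)_+$ is nonnegative, equals $v/2$ on $R^+(v)$, and sums over $x$ to at most $1$. Hence $|R^+(v)|\le2/v$. The set can be listed in time $O(m+1/v)$, by jumping to the next sample whenever $w_x\le0$.

Define $R^-(v)$ in the same way using left endpoints, and let $R(v)=R^+(v)\cup R^-(v)$. If $x\notin R(v)$, splitting an interval $I\ni x$ at $x$ shows that $\hat p(I)<(v/2)(|I|+1)\le v|I|$.

Let the *cap* $U(x)$ be the least $2^i\rho$, $i\ge0$, such that $x\notin R(2^i\rho)$. Every interval containing $x$ has average below $U(x)$. The caps are found with $O(\log(1/\rho))$ sweeps.

*Cells.* Make each point of $R(\rho)$ a cell. Every other point has cap $\rho$ and mass below $\rho$. Cut each remaining stretch greedily, closing a cell once its mass reaches $\rho$. These cells have mass below $2\rho$. For every $i\ge0$, there are $O(2^{-i}/\rho)$ cells with cap $2^i\rho$.

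*Values.* Let $v_0=0$, $v_1=\xi$, and

$$v_{i+1}=v_i+\max\{\sqrt{\xi v_i},\ v_i\sqrt\xi/\beta\}\qquad(i\ge1).$$

A cell allows the terms that are at most $1$ and at most its cap. For $w\ge\xi$, the range $[w,2w)$ contains $O(\min\{\sqrt{w/\xi},\beta/\sqrt\xi\})$ terms. Thus

$$S=O\Big(\sum_{i\ge0}\frac{2^{-i}}\rho\min\Big\{\sqrt{\frac{2^i\rho}\xi},\ \frac{\beta}{\sqrt\xi}\log\frac1\xi\Big\}\Big)=O\Big(\min\Big\{\frac1\xi,\ \frac{\beta\sqrt k}\xi\log\frac1\xi\Big\}\Big).$$

This proves (a) and the time bound.

*Rounding.* The values of $h$ are averages of $\hat p$, so $h_x<U(x)$ and $\sum_xh_x=1$. Round them down to terms of the sequence, obtaining $h'$. As $\hat p-h$ is orthogonal to $h-h'$, the error grows by

$$\|h-h'\|^2\le\sum_x\big(\xi h_x+\xi h_x^2/\beta^2\big)\le5\xi .$$

Next replace $h'$ on each cell by its minimum there. The result is admissible. Its cell values form a subsequence of $h'$, so the number of pieces does not grow. At most $K'$ cells change, and each of them has cap $\rho$ and mass below $2\rho$. Lowering a value within $[0,\rho]$ raises the squared error at $x$ by at most $2\rho\hat p_x$. This step therefore costs at most $4K'\rho^2\le12\xi$, which proves (b). □

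If the output must be a probability distribution, project it onto the simplex. The projection has the form $(H-\tau)_+$ for a constant $\tau$. It adds no pieces and does not increase the distance to $p$.

## 4. LOWER BOUND

We now show that every term of $m^*$ is necessary. The first two terms arise even when $p$ is a $k$-histogram. The third comes from near-ties between competing breakpoints, too numerous for the extra pieces to settle.

**THEOREM 3.** *There are universal constants $c_0,C_0>0$ such that the following holds. Let $k\ge3$ and $\epsilon\le c_0\beta^2$. Let $n\ge C_0\max\{k,\beta^{-2}\}$ if $j\ne1$, and $n\ge C_0k/\epsilon$ if $j=1$. Suppose that, for every $p$ with $\|p\|\le\beta$, an algorithm returns a $(k+j)$-histogram satisfying (1) with probability at least $1-\delta$. Then it draws $\Omega(m^*)$ samples.*

All the hard instances have the same form. For $\sigma\in\{-1,1\}^r$ let $f_\sigma=f_0+\sum_{i=1}^r\sigma_ig_i$. We call this an *$(\alpha,\theta)$-family* if:

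- the $g_i$ have disjoint supports, each sums to zero, and $\|g_i\|^2\le2\theta^2$;
- each $f_\sigma$ is nonnegative, has total mass at most $1$ and norm at most $\beta/2$, and is at least $\alpha/2$ on the supports of the $g_i$.

Adding a constant in $[0,1/n]$, independent of $\sigma$, turns $f_\sigma$ into a distribution $p_\sigma$. For $n\ge4/\beta^2$ we have $\|p_\sigma\|\le\beta$. Subtracting the same constant from the output preserves its breakpoints and its excess error. We may therefore regard the output $H$ as an approximation of $f_\sigma$.

**LEMMA 6.** *Suppose that, for every $\sigma$ in an $(\alpha,\theta)$-family, a procedure given $m$ samples from $p_\sigma$ recovers all but at most $r/10$ signs with probability at least $1-\delta$. Then*

$$m=\Omega\Big(\frac\alpha{\theta^2}\Big(1+\frac Lr\Big)\Big).$$

PROOF. If $\sigma$ and $\sigma'$ differ in $w$ places, then

$$\mathrm{KL}(p_\sigma\|p_{\sigma'})\le\chi^2(p_\sigma\|p_{\sigma'})\le16w\theta^2/\alpha .$$

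For uniformly random $\sigma$, the expected fraction of wrong signs is at most $\frac23\cdot\frac1{10}+\frac13=\frac25$. So there are two sign vectors, differing in one place, whose $m$-sample laws have total variation distance at least $1/5$. Pinsker's inequality gives $m=\Omega(\alpha/\theta^2)$.

The procedure also distinguishes $\sigma$ from $-\sigma$ with both error probabilities at most $\delta$. By the Bretagnolle–Huber inequality [Tsy09], the two errors of any test between $P$ and $Q$ sum to at least $\frac12\exp(-\mathrm{KL}(P\|Q))$. Hence $16mr\theta^2/\alpha\ge L-\ln4$. The two bounds together give the lemma. □

**Proof of Theorem 3:** Call $H$ *successful* if it lies in $\mathcal H_{k+j}$ and has excess error at most $\epsilon$. In each construction we show that a successful $H$ reveals all but $r/10$ of the signs.

*The first two terms.* Take an integer $1\le r\le\min\{(k-1)/2,\beta^{-2}\}$, and put $\alpha=\beta/(8\sqrt r)$ and $\theta^2=5\epsilon/r$. For small $c_0$ we have $\theta\le\alpha/2$. Give positions $2i-1$ and $2i$ the values $\alpha+\sigma_i\theta$ and $\alpha-\sigma_i\theta$, for $i\le r$, and put zeros elsewhere. This is an $(\alpha,\theta)$-family of $k$-histograms.

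Guess $\sigma_i=1$ exactly when $H_{2i-1}\ge H_{2i}$. Each wrong guess forces squared error at least $2\theta^2$ on its pair, so a successful $H$ yields at most $r/10$ wrong guesses. Lemma 6 gives

$$m=\Omega\Big(\frac{\beta\sqrt r}\epsilon\Big(1+\frac Lr\Big)\Big).$$

Taking $r=1$ gives $\Omega(\beta L/\epsilon)$, and taking $r$ as large as allowed gives $\Omega(\mu/\epsilon)$.

If $T>10^{-7}k$, the third term of $m^*$ is $O((\mu+\beta L)/\epsilon)$ and we are done. From now on assume $T\le10^{-7}k$, and put

$$r=\lfloor(k-1)/2\rfloor\ge k/4,\qquad\alpha=\mu/(8k).$$

Both remaining constructions have at most $1.5k$ nonzero entries, each at most $2.2\alpha$. Their mass is therefore at most $1$ and their norm at most $\beta/2$.

*The third term, for $j\ne1$.* Put $d^2=\epsilon/(6400T)$ and $\theta=10\epsilon/(rd)$. Using $T\ge\epsilon k^2/\mu^2$, $T\le10^{-7}k$ and $j\le3\lfloor j/2\rfloor$, in that order, we get

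$$d\le\alpha/10,\qquad\theta\le d/4,\qquad jd^2\le\epsilon .$$

Split the first $3r$ positions into blocks of three. Let $\ell_i$ alternate between $\alpha$ and $2\alpha$, and give block $i$ the values

$$(\ell_i-d,\ \ell_i,\ \ell_i+d)+\sigma_i\theta\,\big(-\tfrac13,\ \tfrac23,\ -\tfrac13\big).$$

The two gaps within this block are $d+\sigma_i\theta$ and $d-\sigma_i\theta$. Put zeros elsewhere, except that position $n$ has value $\alpha$ when $k$ is even. This is an $(\alpha,\theta)$-family.

There are $k-1-r$ breakpoints that do not lie inside a block, and we call them *jumps*. Each jump has size at least $6d$, and no point is adjacent to two jumps. Breaking at all jumps and at the larger gap of each block shows that

$$\mathrm{OPT}_k(f_\sigma)\le r(d-\theta)^2/2 .$$

Guess $\sigma_i=1$ exactly when $H$ breaks at the first gap of block $i$, and let $w$ be the number of wrong guesses. We bound $\|f_\sigma-H\|^2+d^2\,\mathrm{br}(H)$ from below by distributing it among the jumps and the blocks.

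Each jump receives $d^2$. If $H$ breaks there, this comes from the penalty. Otherwise an adjacent point has squared error at least $9d^2$, and we take $d^2$ from that error. Each block receives its remaining squared error and the penalties for the breakpoints of $H$ inside it. A block that paid for a jump still receives at least $8d^2$. For any other block we have the following bounds.

| Breakpoints of $H$ inside the block | The block receives at least |
|---|---|
| none, or both gaps | $2d^2$ |
| the smaller gap only | $d^2+(d+\theta)^2/2$ |
| the larger gap only | $d^2+(d-\theta)^2/2$ |

In the last row the guess is correct. Since $\theta\le d/4$, every other case exceeds that row by at least $2d\theta$. Hence

$$\|f_\sigma-H\|^2+d^2\,\mathrm{br}(H)\ge(k-1)d^2+r(d-\theta)^2/2+2d\theta w .$$

For a successful $H$ this gives $2d\theta w\le\epsilon+jd^2\le2\epsilon$, so $w\le r/10$. By Lemma 6,

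$$m=\Omega\Big(\frac{\alpha r(r+L)d^2}{\epsilon^2}\Big)=\Omega\Big(\frac{\mu(k+L)}{\epsilon T}\Big).$$

*The third term, for $j=1$.* Here $T=\epsilon/(64\alpha^2)$. Put $\theta=10\epsilon/(r\alpha)\le\alpha/2$ and $\Lambda=\lceil1/\epsilon\rceil$. Take $2r$ disjoint windows of length $2\Lambda+1$, grouped in pairs. At the centers of the windows of pair $i$, place spikes of heights $\alpha+\sigma_i\theta$ and $\alpha-\sigma_i\theta$. If $k$ is even, use the last $\Lambda+1$ points as one more window, with a spike of height $\alpha+\theta$ at $n$. Put zeros elsewhere. This is an $(\alpha,\theta)$-family.

Call the spikes of height $\alpha+\theta$ *tall* and the others *short*. Keeping only the tall spikes takes $k-1$ breakpoints, so $\mathrm{OPT}_k(f_\sigma)\le r(\alpha-\theta)^2$.

Say that $H$ *captures* a spike if it has at least two breakpoints inside the spike's window. For the spike at $n$, one breakpoint suffices. If a spike of height $y$ is not captured, then $H$ is constant on the spike and $\Lambda$ adjacent zeros. This costs at least $y^2\Lambda/(\Lambda+1)\ge(1-\epsilon)y^2$.

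Suppose a successful $H$ misses $x$ tall spikes and captures $z$ short ones. It has at most $k$ breakpoints, so it captures at most $r$ spikes when $k$ is odd and at most $r+1$ when $k$ is even. In both cases this is the number of tall spikes, so $z\le x$. Since the squared heights sum to at most $1$,

$$\|f_\sigma-H\|^2\ge x(\alpha+\theta)^2+(r-z)(\alpha-\theta)^2-\epsilon\ge r(\alpha-\theta)^2+4\alpha\theta x-\epsilon .$$

Thus $4\alpha\theta x\le2\epsilon$. Guess $\sigma_i=1$ exactly when the first spike of pair $i$ is captured. At most $x+z\le2x\le r/10$ guesses are wrong. By Lemma 6,

$$m=\Omega\Big(\frac{\alpha^3r(r+L)}{\epsilon^2}\Big)=\Omega\Big(\frac{\mu(k+L)}{\epsilon T}\Big).\qquad\square$$

Combining the upper and lower bounds gives the result for relative error.

**COROLLARY 1.** *Let $3\le k\le n/C_0$, $0<\gamma\le c_0$ and $j\ne1$. Consider finding, for an arbitrary distribution $p$ over $[n]$ and with probability at least $2/3$, a $(k+j)$-histogram with*

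$$\|p-H\|^2\le\mathrm{OPT}_k(p)+\gamma\|p\|^2 .$$

*The sample complexity of this task is*

$$\Theta\left(\frac{\sqrt{kn}}\gamma\Big(1+\frac k{j+\gamma k}\Big)\right),$$

*and it is attained in time nearly linear in the sample size.*

PROOF. Counting collisions among $O(\sqrt n)$ samples gives a number $\beta\in[n^{-1/2},1]$ such that $\|p\|\le\beta\le2\|p\|$ with probability at least $5/6$ [GR00]. Apply Theorem 2 to fresh samples, with $\epsilon=\gamma\beta^2/4$ and $\delta=1/6$. Then $\mu/\epsilon\le4\sqrt{kn}/\gamma$ and $T\ge(j+\gamma k)/4$, which gives the upper bound.

For the lower bound, apply Theorem 3 with $\beta^2=C_0/n$, $\epsilon=\gamma\beta^2$ and $\delta=1/3$. Any algorithm for the present task achieves (1) whenever $\|p\|\le\beta$. Here $\mu=\beta\sqrt k$ and $T=\lfloor j/2\rfloor+\gamma k$, so $m^*$ has the stated order. □
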